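# Fixed Addresses: A Short Proof that CertMark Is Distortion-Free and Certified

Claude

*Autonomous unpublished manuscript*

## Abstract

CertMark hides a multi-bit message in the randomness of a language model's sampler. Its main theorem bounds the probability that the decoder outputs a wrong message chunk, and a companion theorem shows that the text keeps its unwatermarked law. The original proofs follow the encoder's adaptive queries to a random function. We prove both theorems, under the same hypotheses, using only independence between fixed sets of random variables. Once the map from contexts to chunks is fixed, each wrong candidate is scored on a block of random numbers that no run of the encoder can read. The certificate then follows from a union bound. Once a target text is fixed, the event that it is emitted is a list of inequalities whose probabilities multiply. That product gives distortion-freeness, and also the joint law of all the values the decoder scores.

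## 1 Introduction

A multi-bit watermark can be used to attribute a text to a user, so its decoder should rarely name the wrong one. Batorski, Spurek and Swoboda (2026a), cited below as [BSS], prove such a guarantee for their scheme CertMark. At level $\delta$, the decoder may abstain, but it outputs a wrong chunk with probability at most $\delta$ (their Theorem 4). They also prove that the watermark leaves the law of the text unchanged (their Theorem 1).

The obstacle in both proofs is adaptivity. The text determines which random numbers are read, and those numbers determine the text. [BSS] reveal the random function one query at a time, condition on the query history, check that the next inputs are absent from it, and then remove the conditioning.

We avoid this by choosing the relevant addresses before looking at the numbers stored there. For the certificate we fix a wrong candidate, and for distortion-freeness we fix the output text. The addresses are then constants, and Fubini's theorem suffices. Each proof takes a few lines, neither uses the other, and no result of [BSS] is assumed.

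This note contributes the following.

i) A direct proof of certified decoding (Theorem 2), with no query transcript and no analysis of the score's tail.

ii) A product formula for the probability of a text (Lemma 1), which gives distortion-freeness (Theorem 1) and the joint law of the scored values (Theorem 3).

iii) The observation that the same certificate proof covers every score function and every key-independent edit (Theorem 4).

## 2 Related Work

**Zero-bit watermarking.** Aaronson and Kirchner (2023) built a watermark from Gumbel-max sampling (Gumbel, 1954; Maddison et al., 2014). Skipping repeated contexts to preserve the law of a sequence appears in Hu et al. (2024) and Dathathri et al. (2024). Fernandez et al. (2023) give the Gamma null law, the Beta law of the selected uniform, and the likelihood-ratio score. The one-token case of Lemma 1 is a standard calculation, found in Ma (2026, Proposition 1) and [BSS, Appendix M]. We carry it out for the whole text at once.

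**Multi-bit watermarking and fingerprinting.** Our certificate proof borrows the soundness argument of Tardos (2008): fix the forged copy first, and draw the innocent user's codeword last. For language models, Fernandez et al. (2023) associate a key with each message and correct the smallest p-value for multiplicity. Li et al. (2026) use the independence of an edited text from an innocent user's key. Zhou et al. (2026, Lemma 3) bound misattribution at one token by a union bound over wrong keys.

CertMark has a single key, and the key itself decides which random numbers belong to wrong candidates. We observe that fixing the chunk map is enough for Tardos's argument to apply. [BSS] also fix this map in their Appendices O and R, and in R they use disjoint input sets to separate generations with different nonces. Their proofs of the null law nevertheless go through query transcripts.

## 3 Method

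Symbols are listed in Table 1.

*Table 1: Notation.*

| Text and key | | Decoder | |
|---|---|---|---|
| $V$, $x$ | finite vocabulary, prompt | $m_c\in\{0,1\}^{k_c}$ | true value of chunk $c$ |
| $p(\cdot\mid x,w_{<t})$ | next-token law | $b$, $K=2^{k_c}$ | candidate, number of candidates |
| $Y\in V^n$ | emitted text | $\mathcal T_c$, $n_c$ | scored positions, their number |
| $g_t$, $h$ | context, its width | $u_t^{(b)}$ | value scored for $b$ at $t$ |
| $i(g)$ | chunk of context $g$ | $S(b)$, $Q$ | score, null tail |
| $U(a,v)$ | entry $v$ of row $a$ | $D_\delta$, $\bot$ | decoder, abstention |

**Preliminaries.** Fix the model, the prompt, the length $n$ and the message $m=(m_1,\dots,m_C)$. As in [BSS], the keyed pseudorandom function is idealised as a random function with continuous uniform sampling values. The key therefore consists of two independent objects:

- a *chunk map* $i:V^h\to\{1,\dots,C\}$;
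- a finite *table* of independent uniform variables $U(a,v)$ on $(0,1)$. It has a column for each $v\in V$ and a row for each *address* $a=(\mathsf{msg},g,b)$ or $a=(\mathsf{fresh},g,t)$. Here $g$ is a context, $b$ a chunk value and $t\le n$ a position.

**We fix $i$ throughout.** This does not affect the law of the table. Theorems 1, 2 and 4 are proved for every $i$, so they also hold after averaging over $i$.

### 3.1 Encoding and Model-Agnostic Decoding

**Encoder.** For a text $w$, let $g_t=w_{t-h:t-1}$, truncated if $t\le h$. Let $\mathcal T(w)$ be the set of positions $t>h$ such that $g_t\ne g_s$ whenever $h<s<t$. Following [BSS, Algorithm 1], put

$$
a_t(w)=\begin{cases}(\mathsf{msg},\,g_t,\,m_{i(g_t)}), & t\in\mathcal T(w),\\ (\mathsf{fresh},\,g_t,\,t), & \text{otherwise.}\end{cases}\tag{1}
$$

This address depends on $w$ only through $w_{<t}$. The encoder emits

$$
Y_t=\arg\max_{v}\;U\bigl(a_t(Y),v\bigr)^{1/p(v\mid x,Y_{<t})},\tag{2}
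$$

where $v$ ranges over tokens of positive probability. The increasing map $z\mapsto-\log(-\log z)$ turns $U^{1/p}$ into the Gumbel score $\log p-\log(-\log U)$, so (2) is the rule of [BSS]. Ties are broken in a fixed order. They have probability zero at each of the finitely many prefixes.

**Lemma 1 (Probability of a text).** *Fix $w\in V^n$ with $q_t:=p(w_t\mid x,w_{<t})>0$ for all $t$. Put $u_t=U(a_t(w),w_t)$, and call the entries $U(a_t(w),v)$ with $v\neq w_t$ the rivals. Then $u_1,\dots,u_n$ are distinct non-rival entries, and*

$$
\Pr[\,Y=w\mid\text{all non-rival entries}\,]=\prod_{t=1}^n u_t^{1/q_t-1}.\tag{3}
$$

*Proof.* See Appendix A.

Taking the expectation of (3) gives Theorem 1 of [BSS].

**Theorem 1 (Distortion-free generation).** *For every message, prompt and $w\in V^n$,*

$$
\Pr[Y=w]=\prod_{t=1}^n p(w_t\mid x,w_{<t}).
$$

*Proof.* See Appendix B.

**Model-agnostic decoder.** Fix a chunk $c$ with $k_c\ge1$. Given a text $y$ with contexts $g_t$, let $\mathcal T_c=\{t\in\mathcal T(y):i(g_t)=c\}$ and $n_c=|\mathcal T_c|$. Each candidate $b\in\{0,1\}^{k_c}$ receives the score

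$$
S(b)=\sum_{t\in\mathcal T_c}-\log\bigl(1-u_t^{(b)}\bigr),\qquad u_t^{(b)}=U\bigl((\mathsf{msg},g_t,b),\,y_t\bigr).\tag{4}
$$

Let $\hat m_c$ be a candidate of largest score.

### 3.2 Certification and Theoretical Analysis

Let $Q(s)=\Pr[\Gamma(n_c,1)\ge s]$, where $\Gamma(r,1)$ is a sum of $r$ independent unit exponentials. The certificate and the certified decoder are

$$
\hat\delta_c=\min\bigl\{1,(K-1)\,Q(S(\hat m_c))\bigr\},\qquad
D_\delta(y)=\begin{cases}\hat m_c,&\hat\delta_c\le\delta,\\ \bot,&\text{otherwise.}\end{cases}\tag{5}
$$

If $n_c=0$, all sums are empty and $Q(0)=1$. Thus $\hat\delta_c=1$, as [BSS] stipulate. We can now state their main result, Theorem 4 in their numbering.

**Theorem 2 (Certified decoding).** *For every model, prompt, message, chunk $c$ and level $\delta\in(0,1]$,*

$$
\Pr\bigl[D_\delta(Y)\notin\{m_c,\bot\}\bigr]\le\delta.
$$

*If every chunk is decoded at level $\delta/C$, the probability that any wrong chunk is output is at most $\delta$.*

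*Proof.* See Appendix C.

The reason is that a candidate $b$ is always scored inside the block of rows

$$
B_b=\{(\mathsf{msg},g,b):\ i(g)=c\}.\tag{6}
$$

This block does not depend on the text, and for $b\ne m_c$ rule (1) never points into it. We may therefore generate the text first and fill in $B_b$ afterwards.

### 3.3 Model-Aware Decoder

Theorems 1 and 2 do not need this subsection. It shows that the same two arguments also handle the decoders of [BSS] that know $q_t=p(y_t\mid x,y_{<t})$. Write $f_q(u)=q^{-1}u^{1/q-1}$ for the density of $\mathrm{Beta}(1/q,1)$.

**Theorem 3 (Joint law of the scored values).** *Condition on $Y=y$, for a text of positive probability. The values $u_t^{(b)}$, for $t\in\mathcal T_c$ and $b\in\{0,1\}^{k_c}$, are independent. They have density $f_{q_t}$ if $b=m_c$ and are uniform otherwise.*

*Proof.* See Appendix D.

This law depends on $i$ only through $\mathcal T_c$, so it also holds given just the text and the scored positions. It contains the null law and the candidate laws of [BSS, Theorems 2 and 3]. It also shows that $\sum_{t\in\mathcal T_c}\log f_{q_t}(u_t^{(b)})$ is the log-likelihood ratio of $m_c=b$ against $m_c\ne b$, based on the values scored for $b$. That is the formula of their Theorem 5.

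**Theorem 4 (Any score, edited text).** *Let $Z$ be a text computed from $Y$ and from randomness independent of the key. For each text $z$, let $\phi_z:(0,1)^{\mathcal T_c(z)}\to\mathbb R$ be a measurable function chosen without reference to the table. Let $Q_z(s)$ be the probability that $\phi_z\ge s$ on independent uniform inputs. Then Theorem 2 holds for the decoder that reads $Z$, scores $b$ by $\phi_Z\bigl((u_t^{(b)})_{t}\bigr)$, and uses $Q_Z$ in (5).*

*Proof.* See Appendix E.

The weighted score $\sum_t\omega_t\log u_t$ and the robust score $\sum_t\log[(1-\varepsilon)f_{q_t}(u_t)+\varepsilon]$ of [BSS] are special cases. Edited tokens with $q_t=0$ may be scored by any fixed convention.

**Remark (Scope).** As in [BSS], the error bounds are averages over an idealised key. Theorem 4 does not cover an editor who has seen other messages embedded under the same key, since those texts may depend on $B_b$. Batorski et al. (2026b) use access to several accounts to attack other schemes.

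## 4 Comparison with the Original Proof

**Baseline.** The only earlier proofs of Theorems 1 and 2 that we know are those of [BSS]. Part of their length comes from deriving textbook facts, such as the Gamma density. We do not count omitting these as a simplification. Table 2 lists the steps that are no longer needed.

*Table 2: Steps removed. Letters refer to appendices of [BSS].*

| Result | Step in [BSS] | Replacement |
|---|---|---|
| Certificate | Condition on the complete query transcript, sample lazily at inputs chosen from it, and remove the conditioning (L) | Fix the rows outside $B_b$ |
| Certificate | For each score, show that the tail is continuous and strictly monotone, invert it, and treat degenerate cases separately (N, P, Q) | Inequality (8), valid for every law |
| Distortion-freeness | Prove the Gumbel-max lemma, apply it along a filtration of query histories, and recurse over prefixes (J, K) | Integrate (3) |
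| Candidate laws | Derive a one-step law, then pass to the whole text through auxiliary maxima and a second recursion (M, O) | Normalise (3) |

**What remains.** Both proofs of the certificate end with a union bound, and both rest on the same features of rule (1). They differ in how they obtain independence. [BSS] show that the wrong candidate's inputs were not queried on the realised run. Those inputs are random, so a principle about adaptive queries is needed. We place them in a deterministic set that is not queried on any run, and the definition of a product measure is then enough.

## 5 Conclusion

CertMark's encoder is adaptive, but its guarantees can be proved without tracking its queries. Fixing a wrong candidate gives the certificate, and fixing the output gives the law of the text.

## A Proof of Lemma 1

**The rows are distinct.** Since $w$ and $i$ are fixed, the addresses $a_1(w),\dots,a_n(w)$ are constants. Two $\mathsf{msg}$ addresses among them differ in their context, and two $\mathsf{fresh}$ addresses differ in their position. Hence the $u_t$ and the rivals are all different entries of the table.

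**The event is a list of inequalities.** We have $Y=w$ if and only if, for every $t$, rule (2) applied to the prefix $w_{<t}$ selects $w_t$. Necessity is immediate. For sufficiency, note that $Y$ could have no first position of disagreement with $w$. Up to ties, $Y=w$ is therefore the event

$$
U(a_t(w),v)<u_t^{\,p(v\mid x,w_{<t})/q_t}\qquad\text{for all }t\text{ and all }v\ne w_t.\tag{7}
$$

For a token $v$ of probability zero, the bound is $1$ and imposes nothing.

**Multiplying.** Each rival occurs in exactly one inequality of (7). Given the non-rival entries, the rivals are independent uniforms, so the probability of (7) is the product of its right-hand sides. For each $t$, the exponents sum to $(1-q_t)/q_t$. This is (3). ∎

## B Proof of Theorem 1

If some $q_t=0$, both sides vanish, because (2) never selects a token of probability zero. Otherwise $u_1,\dots,u_n$ are independent uniforms, and (3) gives

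$$
\Pr[Y=w]=\prod_{t=1}^n\int_0^1u^{1/q_t-1}\,du=\prod_{t=1}^n q_t.\qquad∎
$$

## C Proof of Theorem 2

We use the standard fact that p-values are valid. If $S$ is a real random variable, $Q(s)=\Pr[S\ge s]$ and $\alpha\ge0$, then

$$
\Pr[Q(S)\le\alpha]\le\alpha.\tag{8}
$$

Indeed, $Q$ is nonincreasing, so $\{s:Q(s)\le\alpha\}$ is empty or is an increasing union of half-lines $[s_j,\infty)$. Each of these contains $S$ with probability $Q(s_j)\le\alpha$.

The chunk bound is trivial for $\delta=1$. Let $\delta<1$, put $\alpha=\delta/(K-1)$, and fix a candidate $b\ne m_c$.

**Fixing the other rows.** By (1), for any text, a $\mathsf{msg}$ address used at a context $g$ with $i(g)=c$ carries the value $m_c$. It is therefore not in $B_b$, and $Y$ is a function of the rows outside $B_b$. Condition on all those rows. Then $Y$, $\mathcal T_c$ and $Q$ are fixed, while the entries of $B_b$ remain independent uniforms.

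**One wrong candidate.** The contexts $g_t$, $t\in\mathcal T_c$, are distinct, so the values $u_t^{(b)}$ are $n_c$ distinct entries of $B_b$. For uniform $u$, the variable $-\log(1-u)$ is a unit exponential. Hence $Q$ is the tail function of $S(b)$. By (5), the decoder outputs $b$ only if $Q(S(b))\le\alpha$. By (8), this has conditional probability at most $\alpha$.

**Summing.** Averaging over the fixed rows gives $\Pr[D_\delta(Y)=b]\le\alpha$. Summing over the $K-1$ wrong candidates gives $\delta$. The whole-message statement follows by summing the bound $\delta/C$ over the $C$ chunks. ∎

## D Proof of Theorem 3

Apply Lemma 1 with $w=y$. The non-rival entries have prior density $1$. By Bayes' rule, (3) and Theorem 1, their density given $Y=y$ is

$$
\frac{\prod_t u_t^{1/q_t-1}}{\prod_t q_t}=\prod_{t=1}^n f_{q_t}(u_t).
$$

They are therefore independent, with $u_t$ of density $f_{q_t}$ and all others uniform. The values $u_t^{(b)}$, $t\in\mathcal T_c$, are distinct entries. If $b=m_c$, then $u_t^{(b)}=u_t$. If $b\ne m_c$, the entry lies in $B_b$, which contains none of the rows $a_s(y)$. It is then a non-rival entry different from every $u_s$. ∎

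## E Proof of Theorem 4

In Appendix C, condition on the editor's randomness as well as on the rows outside $B_b$. Then $Z$, $\phi_Z$ and $Q_Z$ are fixed. The values scored for $b$ on $Z$ are again distinct entries of $B_b$, hence independent uniforms. By definition, $Q_Z$ is the tail function of the resulting score. Inequality (8) and the sums over candidates and chunks apply unchanged. ∎
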